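# Sharp regularity of canonical conditioners in convex programming: exponent 1/3 in the plane and a logarithm in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract** The canonical conditioner $\mu_f$ of a convex function $f$ is its smallest error bound. It is locally Lipschitz at positive levels, but it need not be concave or differentiable. We determine how continuous its derivative must be on average. Let $f:\mathbb R^n\to\mathbb R$ be convex and inf-compact. On a compact interval of positive levels, the average oscillation of $\mu_f'$ at scale $h$ is $O(h^{1/3})$ if $n=2$ and $O(1/\log(1/h))$ if $n=3$. This holds for every norm and without smoothness of $f$. Strongly convex $\mathcal C^1$ examples in Euclidean space show that neither order can be improved and that no rate holds for $n\ge4$. For $n\ge2$ and a locally $\alpha$-Hölder gradient, $0<\alpha<1$, the optimal order is the smaller of the preceding one and $h^\alpha$. The method also gives the optimal rate in Sard's theorem for $\mathcal C^{1,1}$ functions on a square.

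**Keywords:** Canonical conditioner, Desingularizing function, Error bounds, Value function, Critical values.

**Mathematics Subject Classification:** 49J52, 90C25, 90C31, 26B25

## 1 Introduction

Error bounds and Kurdyka-Łojasiewicz inequalities turn the geometry of a convex function into convergence rates for descent methods [6, 7]. This has led to a search for the best functions in such inequalities [3, 18]. Let $f$ be convex, with $\min f=0$ and $S=\operatorname{argmin}f$. The smallest nondecreasing function $\mu$ satisfying $d_S\le\mu\circ f$ is the canonical conditioner [1, 8, 13]
$$\mu_f(t)=\sup\{d_S(x): f(x)\le t\}.$$

Balhag and Jourani [3] study $\mu_f$ as a candidate desingularizing function. For continuous inf-compact $f$, they prove that it is locally Lipschitz on $(0,\infty)$ and estimate its subdifferentials. When $f$ is differentiable and $\mu_f'(t)$ exists, their Theorem 3.8 gives $\mu_f'(t)\|\nabla f(x)\|=1$ at the points $x$ attaining the supremum. Their convergence analysis assumes a concave conditioner. However, their Remark 3.5 exhibits a $\mathcal C^1$ function whose conditioner is neither concave nor differentiable.

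We ask how much regularity $\mu_f$ has beyond Lipschitz continuity. Fix a compact interval $I\subset(0,\infty)$ and set
$$\tau_f(h)=\int_I\ \sup_{s,s'\in[t-h,t+h]}|\mu_f'(s)-\mu_f'(s')|\,dt,\qquad \delta_f(h)=\int_I|\mu_f'(t+h)-\mu_f'(t)|\,dt,$$
where the supremum runs over points of differentiability. The first quantity is the averaged modulus of [16], and $\delta_f\le\tau_f$. Lipschitz continuity gives only $\tau_f(h)=O(1)$, whereas concavity would give $O(h)$. The order $h$ also holds on the real line, where $\mu_f$ is the maximum of two concave functions.

We show that on $\mathbb R^n$ the worst-case order of both quantities is
$$\omega_n(h)=\begin{cases}h^{1/3}&\text{if }n=2,\\ 1/\log(1/h)&\text{if }n=3,\\ 1&\text{if }n\ge4.\end{cases}$$
For functions with an $\alpha$-Hölder gradient, $0<\alpha<1$, it is
$$\omega_{n,\alpha}(h)=\min\{\omega_n(h),h^\alpha\}.$$
Thus, in the plane, convexity alone gives the same order as convexity together with a $\frac13$-Hölder gradient.

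We know of no earlier rate for either quantity. The closest results concern critical values. Ferry [10] proved that almost every level set of a distance function in $\mathbb R^n$ is a manifold when $n\le3$, and that this fails for $n\ge4$. Fu [11] showed that the exceptional levels have zero $(n-1)/2$-dimensional Hausdorff measure. Rataj and Zajíček extended this result [14] and refined it in the plane [15]. In dimension three, these theorems give a null set but no rate.

From this subject we borrow the idea of comparing critical values through an inequality $|F(z)-F(z')|\le|z-z'|^2$; see also [5]. We add two ingredients. The first is a stronger form of this inequality for the local maxima of $\mu_f(t)-mt$, which also controls the valleys between them. The second is a multiscale packing inequality in the plane, which produces the exact power of the logarithm.

Section 2 fixes the notation. Section 3 proves the upper bounds for $\tau_f$ (Theorem 3.5). Section 4 constructs examples with matching lower bounds for $\delta_f$ (Theorem 4.5) and ends with the application to Sard's theorem.

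## 2 Notation and preliminaries

Throughout, $n\ge2$. The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with closed unit ball $\mathbb B$, and $d_S$ is the distance to $S$ in this norm. We write $|\cdot|$ for the Euclidean norm, $\mathcal L^k$ for Lebesgue measure and $\#E$ for cardinality. The letters $c,C$ denote positive constants that may change from line to line.

The function $f:\mathbb R^n\to\mathbb R$ is convex, has minimum $0$, and is inf-compact, meaning that the sets $[f\le t]$ are compact. The conditioner is nondecreasing, and $\mu_f(t)/t$ is nonincreasing [3, Proposition 3.4]. Hence $\mu_f$ is Lipschitz on $[t_0,\infty)$ with constant $\mu_f(t_0)/t_0$, for every $t_0>0$.

For an interval $W\subset(0,\infty)$, put
$$\operatorname{drop}(W)=\sup\{\mu_f'(s)-\mu_f'(s'): s\le s'\text{ are points of differentiability in }W\}.$$

We use the Sobolev inequality $\|\phi\|_{L^2}\le\|\nabla\phi\|_{L^1}$ for compactly supported Lipschitz functions on $\mathbb R^2$. The convex envelope $\operatorname{co}g(x)$ of a function $g$ is the infimum of $\sum\lambda_ig(z_i)$ over finite convex combinations $x=\sum\lambda_iz_i$.

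## 3 Regularity of the canonical conditioner

Write $\mu=\mu_f$. After dividing $f$ by $2\max I$, we may assume that $I\subset[2t_0,\frac12]$ for some $t_0>0$. Put $I^*=[t_0,1]$, and let $L$ be a Lipschitz constant of $\mu$ on $[t_0,\infty)$. Unless stated otherwise, $L$ and the other constants depend only on $t_0$, the norm and an upper bound for the diameter of $[f\le1]$.

### 3.1 Concave minorants and local maxima

**Lemma 3.1** *There are a map $y:I^*\to\mathbb R^{n-1}$ with $|y|\le C$ and concave functions $\psi_s$ on $I^*$ such that*
$$0\le\mu(t)-\psi_s(t)\le\tfrac12|y(s)-y(t)|^2\qquad\forall s,t\in I^*. \tag{1}$$

**Proof.** Choose $x_t\in[f\le t]$ with $d_S(x_t)=\mu(t)>0$. Write $x_t=p_t+\mu(t)b_t$, with $p_t\in S$ and $\|b_t\|=1$. Separating $S$ from the open ball of radius $\mu(t)$ about $x_t$ gives a vector $u_t$ of dual norm one such that
$$\langle u_t,b_t\rangle=1,\qquad \langle u_t,p-p_t\rangle\le0\quad\forall p\in S.$$
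In particular, $\langle u_t,x-p_t\rangle\le d_S(x)$ for all $x$. Therefore the concave function
$$\psi_s(t)=\max\{\langle u_s,x-p_s\rangle: f(x)\le t\}$$
lies below $\mu$. Put $q_t=p_t+\mu(1)b_t$. Then
$$\mu(t)-\psi_s(t)\le\langle u_s,p_s-p_t\rangle+\mu(t)\big(1-\langle u_s,b_t\rangle\big)\le\langle u_s,q_s-q_t\rangle.$$

The vector $\hat u_t=u_t/|u_t|$ is an outer normal to $K=S+\mu(1)\mathbb B$ at $q_t$. So $z_t=q_t+\hat u_t$ lies on the boundary $\Gamma$ of the Euclidean unit neighbourhood of $K$, and
$$|z_s-z_t|^2\ge4\langle\hat u_s-\hat u_t,q_s-q_t\rangle\ge4\langle\hat u_s,q_s-q_t\rangle.$$
Thus $\mu(t)-\psi_s(t)\le C|z_s-z_t|^2$.

Radial projection from a point of $K$ is a bi-Lipschitz map from $\Gamma$ onto the boundary of a cube. Assign each point of this boundary to one face, and place the $2n$ faces far apart in $\mathbb R^{n-1}$. This gives a bounded map $\Pi:\Gamma\to\mathbb R^{n-1}$ with $|\Pi(z)-\Pi(z')|\ge c|z-z'|$. Take for $y(t)$ a sufficiently large multiple of $\Pi(z_t)$. ⊠

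For $m\in\mathbb R$ and $s\le t$ in $I^*$, define
$$g_m(t)=\mu(t)-mt,\qquad D_m(s,t)=D_m(t,s)=g_m(s)+g_m(t)-2\min_{[s,t]}g_m.$$
This is the usual pseudometric of the tree coded by a continuous function [9]. It is at least $|g_m(s)-g_m(t)|$ and at most the variation of $g_m$ on $[s,t]$.

**Lemma 3.2** *If $s,t\in(t_0,1)$ are local maximizers of $g_m$, then $D_m(s,t)\le|y(s)-y(t)|^2$.*

**Proof.** Assume $g_m(s)\ge g_m(t)$. The concave function $\chi(r)=\psi_t(r)-mr$ lies below $g_m$ and touches it at $t$. So $t$ is a local, hence global, maximizer of $\chi$. Between $s$ and $t$ we therefore have
$$g_m\ge\chi\ge\chi(s)\ge g_m(s)-\tfrac12|y(s)-y(t)|^2.$$
The conclusion follows from the definition of $D_m$. ⊠

### 3.2 A multiscale packing inequality

In the next result, the exponent $2$ on $k$ is what makes the three-dimensional estimate sharp.

**Proposition 3.3** *Let $(E,D)$ be a finite pseudometric space with a measure $\sigma$, and let $y:E\to\mathbb R^2$ satisfy $D(s,t)\le|y(s)-y(t)|^2$. Let $r_j=64^{-j}r_0$, with $r_0>0$. For $0\le j<J$, let $\mathcal Q_j$ be a family of subsets of $E$ such that*

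1. *$\sigma(Q)\le r_j$ for every $Q\in\mathcal Q_j$;*
2. *distinct members of $\mathcal Q_j$ are at $D$-distance at least $2r_j$.*

*Let $k(s)$ be the number of indices $j$ such that $s\in\bigcup\mathcal Q_j$. Then, with an absolute constant $C$,*
$$\int_Ek^2\,d\sigma\le C\,\mathcal L^2\{z:\operatorname{dist}(z,y(E))<\sqrt{r_0}\}.$$

**Proof.** Let $\rho(z)=\operatorname{dist}(z,y(E))$. Choose a Borel map $\pi:\mathbb R^2\to E$ with $|z-y(\pi z)|=\rho(z)$. For $A\subset E$ and $r>0$, set
$$T(A,r)=\{z: D(\pi z,A)<r,\ \rho(z)^2<r\},$$
$$V(A,r)=\mathcal L^2(T(A,r)),\qquad e(A,r)=r^{-1/2}\int_{T(A,r)}\rho.$$

*Step 1.* We show that, for nonempty $A$ and $c_1=28^{-2}$,
$$V(A,r/10)\ge r/13,\qquad e(A,r)^2\ge c_1\,r\,V(A,r/10). \tag{2}$$
For all $s$ and $z$, we have $D(s,\pi z)\le4|z-y(s)|^2$. Hence $T(A,r/10)$ contains the open disc of radius $\sqrt{r/40}$ about any point of $y(A)$. This proves the first inequality.

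For the second, consider
$$\phi(z)=\max_{s\in E}\big(r-D(s,A)-4|z-y(s)|^2\big)_+.$$
This function is Lipschitz, has compact support, and is at least $r/2$ on $T(A,r/10)$. Suppose $\phi(z)>0$, let $s$ attain the maximum, and put $u=|z-y(s)|$. Then $\rho(z)^2\le u^2<r$ and
$$D(\pi z,A)\le D(s,A)+4u^2<r,$$
so $z\in T(A,r)$. Comparing $s$ with $\pi z$ in the maximum gives
$$4u^2\le D(s,\pi z)+4\rho(z)^2\le(u+\rho(z))^2+4\rho(z)^2\le2u^2+6\rho(z)^2.$$
Thus $u\le\sqrt3\rho(z)$, and $|\nabla\phi|\le14\rho\,\mathbf 1_{T(A,r)}$ almost everywhere. The Sobolev inequality yields
$$\tfrac r2V(A,r/10)^{1/2}\le14\sqrt r\,e(A,r),$$
which proves (2).

*Step 2.* For all $A\subset E$ and $j<J$,
$$\sum_{j\le i<J}\ \sum_{Q\in\mathcal Q_i}e(A\cap Q,r_i)\le2V(A,r_j). \tag{3}$$
Indeed, for fixed $i$, the sets $T(A\cap Q,r_i)$ are disjoint subsets of $T(A,r_j)$. For fixed $z$, the sum of $\rho(z)/\sqrt{r_i}$ over the indices with $r_i>\rho(z)^2$ is at most $8/7$.

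*Step 3.* Let $k_j(s)$ count the indices $i\ge j$ with $s\in\bigcup\mathcal Q_i$, and put $c_2=c_1/64$. We prove by descending induction on $j$ that
$$V(A,r_j)\ge c_2\int_Ak_j^2\,d\sigma\qquad\forall A\subset E. \tag{4}$$
This holds for $j=J$, since $k_J=0$. Assume it for all indices larger than $j$.

Let $j\le i<J$ and $Q\in\mathcal Q_i$, and suppose that $B=A\cap Q$ is nonempty. On $B$ we have $k_i=k_{i+1}+1$. The induction hypothesis and the first part of (2) give
$$c_2\int_Bk_i^2\,d\sigma\le2V(B,r_{i+1})+2c_2r_i\le4V(B,r_i/10).$$
By the Cauchy-Schwarz inequality and the second part of (2),
$$\Big(\int_Bk_i\,d\sigma\Big)^2\le r_i\int_Bk_i^2\,d\sigma\le\frac4{c_1c_2}\,e(B,r_i)^2.$$
Take square roots, sum over $i$ and $Q$, and use (3):
$$2V(A,r_j)\ge\frac{\sqrt{c_1c_2}}2\int_A(1+2+\dots+k_j)\,d\sigma\ge2c_2\int_Ak_j^2\,d\sigma.$$
This proves (4). The proposition follows on taking $j=0$ and $A=E$. ⊠

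### 3.3 Oscillation of the derivative

We first count the intervals on which $\mu'$ drops by a given amount.

**Proposition 3.4** *Let $n\in\{2,3\}$, $a>0$ and $0<h\le64^{-2}$. Let $\mathcal W$ be a family of disjoint open intervals $W\subset I^*$ of length $h$, each with $2a<\operatorname{drop}(W)\le4a$. Then*
$$h\,\#\mathcal W\le C\big(\omega_n(h)/a\big)^{(n+1)/2}. \tag{5}$$

**Proof.** Since $0\le\mu'\le L$, we may assume $a\le L$.

*Step 1: reduction to two slopes.* For each $W$, choose $s<s'$ in $W$ and $m\in a\mathbb Z$ such that
$$\mu'(s')<m<m+a<\mu'(s).$$
Almost everywhere on $[s,s']$, we have $\mu'(s)-4a\le\mu'\le\mu'(s')+4a$. Hence, for $\nu\in\{m,m+a\}$, the function $g_\nu$ is $4a$-Lipschitz on $[s,s']$. Since $g_\nu'(s)>0>g_\nu'(s')$, it has a local maximizer $s^\nu\in(s,s')$, and
$$D_\nu(s,s^\nu)\le4ah. \tag{6}$$

At most $L/a$ values of $m$ occur. Fix one, and let $E$ be the set of the corresponding points $s$. It suffices to prove
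$$\#E\le C(ah)^{-1/2}\quad\text{if }n=2,\qquad \#E\le\frac C{ah\log^2(1/h)}\quad\text{if }n=3. \tag{7}$$
Because the intervals $W$ are disjoint, an interval of length $\ell\ge h$ contains at most $3\ell/h$ points of $E$.

*Step 2: a decomposition at each scale.* Let $\ell_j=64^{-j}$, and let $\mathcal I_j$ be the partition of $[0,1)$ into half-open intervals of length $\ell_j$. Let $J\ge1$ be the largest integer with $\ell_J\ge64h$. For $0\le j<J$, put $\eta_j=a\ell_{j+1}$.

Call $s\in E$ *low for $(\nu,j)$* if
$$g_\nu\ge g_\nu(s)-\eta_j/2\quad\text{on }[s-\ell_j,s+\ell_j]\cap I^*.$$
Let $P_j$ be the set of points that are low for both $(m,j)$ and $(m+a,j)$. If $s,t\in P_j$ and $|s-t|\le\ell_j$, then $|g_\nu(s)-g_\nu(t)|\le\eta_j/2$ for both slopes. Subtracting gives $|s-t|\le\ell_{j+1}$. Consequently:

(a) Within each member of $\mathcal I_j$, the set $P_j$ meets at most two members of $\mathcal I_{j+1}$.

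Now fix $\nu$. To each $s\in E$ that is not low for $(\nu,j)$, associate the integer $l=\lfloor4g_\nu(s)/\eta_j\rfloor$ and the component $U$ containing $s$ of the set
$$\{t\in I^*:g_\nu(t)>(l-1)\eta_j/4\}.$$
The points with the same pair $(l,U)$ form a *cell*. Its *type* is the pair $(\nu,\ l\bmod2)$, so there are four types. The cells of scale $j$ cover $E\setminus P_j$.

A point that is not low lies within $\ell_j$ of a point of $I^*\setminus U$, hence within $\ell_j$ of an endpoint of $U$. Therefore:

(b) Each cell of scale $j$ is covered by two intervals of length $\ell_j$.

Let $s,t$ belong to distinct cells of the same scale and type. If their integers $l$ differ, then $|g_\nu(s)-g_\nu(t)|\ge\eta_j/4$. Otherwise, $g_\nu$ takes a value at most $(l-1)\eta_j/4$ between them. In both cases $D_\nu(s,t)\ge\eta_j/4$. Since $8ah\le\eta_j/8$, relation (6) and Lemma 3.2 give:

(c) For such $s,t$, we have $|y(s^\nu)-y(t^\nu)|^2\ge D_\nu(s^\nu,t^\nu)\ge\eta_j/8$.

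*Step 3: the case $n=2$.* The map $y$ takes values in a bounded interval. By (c), there are at most $C(a\ell_j)^{-1/2}$ cells of scale $j$. Let $N_j$ be the number of members of $\mathcal I_j$ meeting $E$. Properties (a) and (b) imply
$$N_0\le1,\qquad N_{j+1}\le2N_j+Ca^{-1/2}8^j.$$
Hence $N_J\le C(a\ell_J)^{-1/2}$. Since $64h\le\ell_J<64^2h$, this proves (7).

*Step 4: the case $n=3$.* Let $\widetilde P_j$ be the union of the members of $\mathcal I_{j+1}$ meeting $P_j$, and let $\beta=\sum_{j<J}\mathbf 1_{\widetilde P_j}$. By (a), $\widetilde P_j$ occupies at most $1/32$ of each member of $\mathcal I_j$. Integrating one scale at a time gives
$$\int_0^1\exp\beta\le\Big(1+\frac{\exp(1)-1}{32}\Big)^J\le\exp(J/4).$$
The set $[\beta\ge J/2]$ is thus a union of members of $\mathcal I_J$ of total length at most $\exp(-J/4)$. The number of points of $E$ in it is at most
$$3\exp(-J/4)/h\le C/(ahJ^2).$$

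Every other point of $E$ belongs, for one of the four types, to cells of that type at $J/8$ or more scales. Fix a type, and apply Proposition 3.3 to its cells. Use the pseudometric $D_\nu(s^\nu,t^\nu)$, the map $s\mapsto y(s^\nu)$ and the radii $r_j=\eta_j/16$. Take for $\sigma$ the counting measure multiplied by $ah/6144$.

By (b), a cell has at most $6\ell_j/h$ points, so its measure is at most $r_j$. The separation assumption is (c). Therefore at most $C/(ahJ^2)$ points belong to cells of this type at $J/8$ or more scales. Since $J\ge c\log(1/h)$, this proves (7). ⊠

**Theorem 3.5** *Let $f:\mathbb R^n\to\mathbb R$ be convex and inf-compact, with $\min f=0$ and $n\ge2$. Let $I\subset(0,\infty)$ be a compact interval. For every norm on $\mathbb R^n$ and all sufficiently small $h>0$, the following hold.*

1. *$\tau_f(h)\le C\omega_n(h)$.*
2. *If $f$ has a locally $\alpha$-Hölder gradient, $0<\alpha<1$, then $\tau_f(h)\le C\omega_{n,\alpha}(h)$.*

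*The constant and the range of $h$ depend only on $I$, the norm and a bound for the diameter of $[f\le2\max I]$. In item 2, they also depend on $\alpha$ and on the Hölder constant of $\nabla f$ on the unit neighbourhood of that set.*

**Proof.** Let $\Delta(t)$ be the drop on $(t-2h,t+2h)$. Let $v(t)\in[0,L]$ be the mean of $\mu'$ on $[t-2h,t-h]$. At every point of differentiability $s\in[t-h,t+h]$,
$$v(t)-\Delta(t)\le\mu'(s)\le v(t+3h)+\Delta(t).$$
Integrating the difference of these bounds gives
$$\tau_f(h)\le2\int_I\Delta+3Lh. \tag{8}$$

1. For $n\ge4$, the assertion follows from $0\le\mu'\le L$. Let $n\in\{2,3\}$ and $Z_a=\{t\in I:2a<\Delta(t)\le4a\}$. Apply Proposition 3.4 to the intervals of length $4h$ centred at a maximal $4h$-separated subset of $Z_a$. We obtain
$$\mathcal L^1(Z_a)\le C\big(\omega_n(h)/a\big)^{(n+1)/2}.$$
Summing over $a=2^i\omega_n(h)$, $i\ge0$, gives
$$\int_I\Delta\le2\omega_n(h)+C\omega_n(h)\sum_{i\ge0}2^{-i(n-1)/2}\le C\omega_n(h).$$
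Now use (8).

2. Take $x_s,p_s,b_s$ from the proof of Lemma 3.1. We have $d_S(x_s+\theta b_s)\ge\mu(s)+\theta$ for every real $\theta$, which forces $f(x_s)=s$. By convexity,
$$\kappa_s:=\langle\nabla f(x_s),b_s\rangle\ge s/\mu(s)\ge1/L.$$
For $t\in I^*$ near $s$, take $\theta=(t-s)/\kappa_s$. Then $f(x_s+\theta b_s)\le t+C|t-s|^{1+\alpha}$. Since $\mu$ is nondecreasing and Lipschitz,
$$\mu(t)\ge\mu(s)+(t-s)/\kappa_s-C|t-s|^{1+\alpha}.$$
In particular, $\mu'(s)=1/\kappa_s$ wherever the derivative exists. Exchanging $s$ and $t$ and adding gives $\mu'(s)-\mu'(t)\le C(t-s)^\alpha$ for nearby points of differentiability $s<t$. Thus $\Delta\le Ch^\alpha$. Combine (8) with item 1. ⊠

## 4 Optimality of the estimates

From now on, the norm is Euclidean and $I=[1,2]$. We allow $\alpha=0$, in which case $\omega_{n,0}(h)=\omega_n(h)$ for small $h$.

### 4.1 Separated points on concentric spheres

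We begin with a digit construction of the kind used in counterexamples to Sard's theorem since Whitney [19].

**Lemma 4.1** *Let $d,q\ge1$ be integers, $N=2^{dq}$ and $\Theta=\sum_{i=0}^{q-1}2^{i(1-d/2)}$. There are points $v_0,\dots,v_{N-1}\in[0,\Theta]^d$ with*
$$|v_k-v_l|^2\ge|k-l|/N.$$

**Proof.** Define $\theta_q,\dots,\theta_1$ successively by
$$\theta_i=2^{-d(i-1)/2}+\sum_{i<j\le q}\theta_j.$$
Their sum is $\Theta$. Write $k$ with $q$ digits in base $2^d$, the most significant first. Identify the $i$-th digit with a vector $b_i(k)\in\{0,1\}^d$, and put $v_k=\sum_i\theta_ib_i(k)$.

If $k$ and $l$ first differ at digit $i$, then $|k-l|/N<2^{-d(i-1)}$. Also, some coordinate of $v_k-v_l$ has absolute value at least $\theta_i-\sum_{j>i}\theta_j=2^{-d(i-1)/2}$. ⊠

**Lemma 4.2** *There is $c_0\in(0,1/16]$ such that, for every sufficiently small $w>0$, one can find points $x_t\in\mathbb R^n$, $t\in w\mathbb Z\cap[1,2]$, with*
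$$|x_t|^2=t,\qquad |x_s-x_t|^2\ge c_0\,\omega_n(w)\,|s-t|.$$

**Proof.** Put $a=\omega_n(w)$ and $d=\min(n-1,3)$. Apply Lemma 4.1 with $2a/w\le N\le16a/w$. We have $\Theta\le3\sqrt N$ if $d=1$, $\Theta=q$ if $d=2$, and $\Theta\le4$ if $d=3$. In each case, the definition of $\omega_n$ gives $a\Theta\le C$.

For a small absolute constant $c$, we can therefore define unit vectors
$$u_k=\Big(cav_k,\sqrt{1-c^2a^2|v_k|^2}\Big)\in\mathbb R^{d+1}\subset\mathbb R^n.$$
Extend this sequence with period $N$, and put $x_{kw}=\sqrt{kw}\,u_k$. For $s=kw$ and $t=lw$,
$$|x_s-x_t|^2=(\sqrt s-\sqrt t)^2+\sqrt{st}\,|u_k-u_l|^2.$$
If $|s-t|\ge a$, the first term is at least $a|s-t|/8$. Otherwise $|k-l|\le N/2$, so the residues of $k$ and $l$ differ by at least $|k-l|$. The second term is then at least
$$c^2a^2|k-l|/N\ge c^2a|s-t|/16.\qquad ⊠$$

### 4.2 Strongly convex examples

For $0\le\alpha<1$, let $\mathcal F_{n,\alpha}$ be the class of functions $f\in\mathcal C^1(\mathbb R^n)$ such that $f-\frac12|\cdot|^2$ is convex, $f(0)=0$, $f\ge|\cdot|^2$, and
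$$|\nabla f(x)-\nabla f(x')|\le24\big(|x-x'|+|x-x'|^\alpha\big).$$
Theorem 3.5 gives $\tau_f(h)\le C\omega_{n,\alpha}(h)$ uniformly on this class.

**Example 4.3** Let $A$ be a subset of $\{x:|x|^2\le2\}$ containing $0$. Let $\xi$ be continuous, concave and nondecreasing on $\mathbb R_+$, with $\xi(0)=0$ and $2s\le\xi(s)\le2s+s^\alpha$. Define
$$\Omega(s)=\int_0^s\xi,\qquad g(x)=|x|^2+\Omega(d_A(x)),\qquad f=\tfrac12\big(|\cdot|^2+\operatorname{co}g\big). \tag{9}$$

The smoothness argument below is the standard one for convex envelopes [2, 12].

**Proposition 4.4** *The function (9) has the following properties.*

1. *It belongs to $\mathcal F_{n,\alpha}$, and $\mu_f(|x|^2)=|x|$ for all $x\in A$.*
2. *Let $0<100w\le a\le\min(1,\xi(w))$ and $h=w/2$. Suppose that $t^*\pm h$ belong to $w\mathbb Z\cap[1,2]$ and are squared norms of points of $A$. Suppose also that every $x\in A$ with $\big||x|^2-t^*\big|\le\sqrt w$ satisfies*
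$$|x|^2\in w\mathbb Z,\qquad |x-x'|^2\ge a\big||x|^2-|x'|^2\big|\quad\forall x'\in A. \tag{10}$$
*Then*
$$\int_{t^*-h}^{t^*}|\mu_f'(t+h)-\mu_f'(t)|\,dt\ge\frac{aw}{1000}.$$

**Proof.** 1. We have $f\ge|\cdot|^2$, with equality on $A$. This gives $S=\{0\}$ and the stated values of $\mu_f$. Convexity of $f-\frac12|\cdot|^2$ is immediate.

By concavity of $\xi$, the gradient $\xi(|x|)x/|x|$ of $\Omega(|x|)$ has modulus of continuity $3\xi$. Hence each function $G(x)=|x|^2+\Omega(|x-p|)$ satisfies
$$G(x+z)+G(x-z)-2G(x)\le4|z|\xi(|z|).$$
This bound passes to the infimum over $p\in A$. It also passes to the convex envelope, by translating every point of a convex combination by $\pm z$. The second differences of $f$ are therefore at most $3|z|\xi(|z|)$. Since $f$ is convex, it is differentiable and
$$0\le f(x+z)-f(x)-\langle\nabla f(x),z\rangle\le3|z|\xi(|z|).$$
For $|z|=|x'-x|=r$, it follows that
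$$\langle\nabla f(x')-\nabla f(x),z\rangle\le f(x'+z)-f(x)-\langle\nabla f(x),x'+z-x\rangle\le12r\xi(r).$$
So $\nabla f$ has modulus of continuity $12\xi$.

2. Put $\epsilon=aw/400$. We claim that $\mu_f(t^*)^2\le t^*-\epsilon$. If not, there is $x$ with
$$t^*-\epsilon<|x|^2\le f(x)\le t^*.$$
Then $\operatorname{co}g(x)<|x|^2+2\epsilon$. Hence there are a convex combination $x=\sum\lambda_iz_i$ and points $p_i\in A$ such that
$$\sum\lambda_i\big(|z_i-x|^2+\Omega(|z_i-p_i|)\big)<2\epsilon.$$
Since $\Omega(s)\ge s^2$, we obtain
$$\sum\lambda_i|p_i-x|^2\le4\epsilon. \tag{11}$$
Concavity gives $\xi(s)\ge as/w$ on $[0,w]$, so $\Omega(w/10)\ge2\epsilon$. By Jensen's inequality, $\sum\lambda_i|z_i-p_i|\le w/10$, and thus $|\sum\lambda_ip_i-x|\le w/10$. Expanding $|p_i|^2$ about $x$, and using $|x|\le\sqrt2$, we find
$$\Big|\sum\lambda_i|p_i|^2-t^*\Big|\le5\epsilon+\frac{3w}{10}. \tag{12}$$

By (11), one of the points, say $p_1$, satisfies $|p_1-x|\le2\sqrt\epsilon$. Then $\big||p_1|^2-t^*\big|\le7\sqrt\epsilon\le\sqrt w$, so (10) applies to $p_1$. It gives
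$$\sum\lambda_i\big||p_i|^2-|p_1|^2\big|\le\frac1a\sum\lambda_i|p_i-p_1|^2\le\frac{16\epsilon}a.$$
Together with (12), this yields
$$\big||p_1|^2-t^*\big|\le\Big(\frac{21}{400}+\frac3{10}\Big)w<\frac w2.$$
But $|p_1|^2\in w\mathbb Z$, and $t^*$ is at distance $w/2$ from $w\mathbb Z$. This contradiction proves the claim.

Thus $\mu_f(t^*)\le\sqrt{t^*}-aw/1200$, whereas $\mu_f(t^*\pm h)=\sqrt{t^*\pm h}$. The second derivative of $\sqrt t$ is at least $-1/4$ on $[1,2]$, so
$$\mu_f(t^*+h)-2\mu_f(t^*)+\mu_f(t^*-h)\ge\frac{aw}{600}-\frac{w^2}{16}\ge\frac{aw}{1000}.$$
The left-hand side is the integral of $\mu_f'(t+h)-\mu_f'(t)$ over $[t^*-h,t^*]$. ⊠

**Theorem 4.5** *Let $n\ge2$, $0\le\alpha<1$ and $I=[1,2]$, and use the Euclidean norm.*

1. *There are $c,C>0$ such that, for all sufficiently small $h$,*
$$c\,\omega_{n,\alpha}(h)\le\sup_{f\in\mathcal F_{n,\alpha}}\delta_f(h)\le\sup_{f\in\mathcal F_{n,\alpha}}\tau_f(h)\le C\,\omega_{n,\alpha}(h).$$
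2. *For every positive function $\varepsilon$ with $\varepsilon(h)\to0$ as $h\to0^+$, there is a single $f\in\mathcal F_{n,\alpha}$ such that*
$$\limsup_{h\to0^+}\frac{\delta_f(h)}{\varepsilon(h)\,\omega_{n,\alpha}(h)}=+\infty.$$

**Proof.** 1. Only the first inequality remains to be proved. Take
$$w=2h,\qquad a=c_0\,\omega_{n,\alpha}(w),\qquad \xi(s)=2s+a\min(1,s/w).$$
For small $h$ we have $100w\le a$. Let $A$ consist of $0$ and the points of Lemma 4.2. Proposition 4.4 applies at the midpoint of any two consecutive points of $w\mathbb Z\cap[1,2]$. There are at least $1/(2w)$ such midpoints, so $\delta_f(h)\ge a/2000$.

2. For $j\ge1$, let $W_j=[1+4^{-j},1+2\cdot4^{-j}]$. This interval is at distance at least $4^{-j}/2$ from $0$ and from every other $W_i$. Let $w_j$ be a negative power of $2$, and put $a_j=c_04^{-j}\omega_{n,\alpha}(w_j)$. Choose $w_j$ so small that
$$\sqrt{w_j}<4^{-j}/2,\qquad 100w_j\le a_j,\qquad \varepsilon(w_j/2)\le32^{-j}.$$
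Let $A_j$ consist of the points $x_t$, $t\in W_j\cap w_j\mathbb Z$, given by Lemma 4.2 for $w=w_j$. Set
$$A=\{0\}\cup\bigcup_jA_j,\qquad \xi(s)=2s+\sum_ja_j\min(1,s/w_j).$$
The series converges uniformly, and its $j$-th term is at most $4^{-j}s^\alpha$. So Example 4.3 applies.

We check (10), with $a=a_j$ and $w=w_j$, for $x\in A_j$. If $x'\in A_j$, it follows from Lemma 4.2. If $x'\in A\setminus A_j$, then
$$|x-x'|^2\ge\tfrac18\big(|x|^2-|x'|^2\big)^2\ge\frac{4^{-j}}{16}\big||x|^2-|x'|^2\big|\ge a_j\big||x|^2-|x'|^2\big|.$$
Moreover, a point of $A$ whose squared norm is within $\sqrt{w_j}$ of $W_j$ belongs to $A_j$. Proposition 4.4 therefore applies at all $4^{-j}/w_j$ grid midpoints in $W_j$. With $h_j=w_j/2$, we obtain
$$\delta_f(h_j)\ge\frac{4^{-j}a_j}{1000}\ge\frac{c_0}{1000}\,2^j\,\varepsilon(h_j)\,\omega_{n,\alpha}(h_j).\qquad ⊠$$

### 4.3 Critical values in the plane

Bates [4] proved that the critical values of a $\mathcal C^{1,1}$ function on $\mathbb R^2$ form a null set. At this smoothness, the covering bound of Yomdin [20] has order $1/\epsilon$. It therefore gives no decay for the measure of the $\epsilon$-neighbourhood of that set. Proposition 3.3 gives the exact order.

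**Corollary 4.6** *Let $F:\mathbb R^2\to\mathbb R$ have a $1$-Lipschitz gradient, and let $Z$ be the set of its values at critical points in $[0,1]^2$. For $0<\epsilon\le1/64$,*
$$\mathcal L^1\big(Z+[-\epsilon,\epsilon]\big)\le\frac C{\log^2(1/\epsilon)}.$$
*For each such $\epsilon$, there is such an $F$ for which this measure is at least $c/\log^2(1/\epsilon)$. Both constants are absolute.*

**Proof.** Let $E$ be a maximal $\epsilon$-separated subset of $Z$. For $s\in E$, choose a critical point $y(s)\in[0,1]^2$ with value $s$. Then $D(s,t):=|s-t|\le|y(s)-y(t)|^2$.

Let $\sigma$ be the counting measure multiplied by $\epsilon/3$. Consider the $J\ge c\log(1/\epsilon)$ scales $r_j=64^{-j}\ge\epsilon$, $j\ge0$. The sets $E\cap[2lr_j,2(l+1)r_j)$ with $l$ even satisfy the assumptions of Proposition 3.3, and so do those with $l$ odd. Each point is covered by one of these two families at $J/2$ or more scales. Hence $\epsilon J^2\#E\le C$. The measure to be estimated is at most $4\epsilon\#E$.

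For the lower bound, apply Lemma 4.1 with $d=2$ and the least $q$ such that $N=4^q\ge1/\epsilon$. Assign the value $k/(Nq^2)$ to the point $v_k/q\in[0,1]^2$. Differences of values are at most squared distances. By Whitney's extension theorem [17, Chapter VI, Theorem 4], these data extend to a function whose gradient vanishes at the given points and is Lipschitz with an absolute constant $C_1\ge1$. After division by $C_1$, the $\epsilon$-neighbourhood of the critical values contains an interval of length $1/(2C_1q^2)$. ⊠

### 4.4 Conclusion

For finite convex inf-compact functions, the Lipschitz regularity of $\mu_f$ proved in [3] improves, on average over compact intervals of positive levels, by one third of a derivative in the plane and by one logarithm in dimension three. No rate is available in higher dimension. These limits persist for strongly convex $\mathcal C^1$ functions. Our estimates do not describe the behaviour at the level $0$, and they do not settle the question in [3] of when $\mu_f$ is concave.
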